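# Minimax Training-Time Allocation in Recurring Gradual Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a gradual transition recurs, how should a learner divide its training time so that the final model predicts well on all tasks? We answer this question, up to logarithmic factors, for $N$ linear regression tasks that are visited in $m$ passes and need not share a solution. If the tasks in each pass get equal time, the best worst-case excess loss is $\tilde\Theta(m^{-2/3})$. An arbitrarily small relative variation of these times, computed without looking at the tasks, lowers it to $\tilde\Theta(m^{-4/5})$. No allocation does better, and every rate-optimal one spends $\tilde\Theta(N^{-1}m^{-1/5})$ per visit on average. For smooth nonlinear models under a Polyak–Łojasiewicz condition, trained by $K$ gradient steps with noise variance $\nu^2$, the optimal rate is $\tilde\Theta(m^{-4}+K^{-2}+\nu^2/K)$. The upper bounds hold for arbitrary task orders, uniformly in $N$ and the dimension. In particular, positive step sizes alone improve the incremental gradient method from $m^{-2}$, which is tight for constant steps, to $m^{-4}+(Nm)^{-2}$.

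## 1 Introduction

A model that learns from a changing environment must decide how much to train on each task before moving on. This decision arises in gradual domain adaptation (Kumar et al., 2020) and in continual learning (Evron et al., 2022; Cai and Diakonikolas, 2024). Appendix B reviews related work.

Xu and Harish (2026) studied one pass through $N$ tasks sampled from a smooth transition, with the same time spent on each. For linear regression with a shared solution, they proved that progress toward that solution is maximized by a time of order $1/N$. They also showed that this law can fail for prediction loss. For nonlinear models they obtained it, under conditions, for at least one of two paired processes. They left open the effects of gradient noise and finite learning rates.

We seek the best guarantee on prediction loss itself, over all ways of assigning training times. No such guarantee can be small after one pass (Theorem 1 with $m=1$). We therefore let the transition recur $m$ times, as daily and seasonal changes do. The learner stores no data and cannot reorder the tasks. **How close to joint training can it get by choosing only how long to train on each task?**

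The known rates come from the incremental gradient method. They are $m^{-2/3}$ for convex losses (Cai and Diakonikolas, 2024; Liu and Zhou, 2024) and $m^{-2}$ for strongly convex losses (Gürbüzbalaban et al., 2019). Safran and Shamir (2020) proved that $m^{-2}$ is tight for constant step sizes, even on quadratics. They conjectured that varying the step size would not substantially change their bounds.

Our first theorem shows that varying the times within a pass does change the rate. With total training time $T$, the excess loss in linear regression behaves as

$$\frac1T+\Big(\frac Tm\Big)^2\ \text{ for equal times},\qquad \frac1T+\Big(\frac Tm\Big)^4\ \text{ for the best allocation}.$$

The second term in each expression is the cost of seeing tasks one after another. A small ripple in the training times squares this cost, and a rotating regression path prevents any further gain. Our second theorem derives the minimax rates and the optimal time per task. Our third theorem gives the optimal rate for nonlinear models with gradient noise and finite learning rates.

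**Contributions.**

- We determine the minimax prediction loss over all allocations of training time in recurring linear regression. No shared solution, spectral gap or bound on the dimension is assumed.
- We construct allocations that attain it for every sequence of task orders. For a fixed order they have a closed form.
- For nonlinear models we prove the rate $m^{-4}+K^{-2}+\nu^2/K$. This disproves the conjecture of Safran and Shamir for the incremental method. Without the Polyak–Łojasiewicz condition, we improve the stationarity rate from $m^{-2/3}$ to $m^{-4/5}+K^{-2/3}$ when Hessians are Lipschitz.
- We prove matching lower bounds on the excess loss. They hold on smooth, low-dimensional paths, even for a learner that knows every task in advance.

## 2 Problem Setup

### 2.1 Recurring tasks and allocations

There are $N\ge2$ tasks with losses $L_0,\dots,L_{N-1}$ on $\mathbb R^d$. Let $R=\frac1N\sum_iL_i$ and $R_*=\inf R$. Each of $m$ *passes* visits every task once. The *forward order* uses $0,1,\dots,N-1$ in every pass. Our upper bounds allow a different, arbitrary order in each pass.

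An *allocation* assigns a time $s_{j,i}\ge0$ to task $i$ in pass $j$. During that visit the learner runs the gradient flow $\dot w=-\nabla L_i(w)$ for time $s_{j,i}$. Section 4 replaces the flow by gradient steps. We write $T=\sum_{j,i}s_{j,i}$ for the total time, $w_0$ for the initial model and $\hat w$ for the final model. The *excess loss* $R(\hat w)-R_*$ is the gap to joint training.

An allocation is *equal-time* if $s_{j,i}=\tau_j/N$. The budgets $\tau_j\ge0$ are arbitrary, so every schedule that changes only between passes is included.

An instance is *gradual* if $L_i=\mathcal L_{i/N}$ for a family $\mathcal L_t$ that is smooth and $1$-periodic in $t$. All our lower bounds use gradual instances in the forward order.

Throughout, $n=\lceil\log_2m\rceil$, and upper bounds assume $m\ge2$. The letters $c,C$ denote positive constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\log m$ and of $1/\varepsilon$, where $\varepsilon$ is the ripple size below. It never hides dependence on $N$ or $d$.

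### 2.2 Order imbalance and ripple allocations

Number the visits chronologically, and let $s_a$ be the time spent on visit $a$. The *order imbalance* of a stretch of training is the antisymmetric matrix

$$A(i,i')=\sum_{a\text{ visits }i}\ \sum_{a'\text{ visits }i'}s_as_{a'}\operatorname{sgn}(a-a').$$

It measures how much more task $i$ has been trained after task $i'$ than before it. We use the norm

$$\|A\|_\square=\max_{\varphi,\psi\in[-1,1]^N}\sum_{i,i'}A(i,i')\psi(i)\varphi(i').$$

With time $\tau/N$ on every visit in the forward order, this norm grows like $m\tau^2$. A small perturbation of the times keeps it at $\tilde O(\tau^2)$.

**Proposition 1 (Ripple allocations).** *For $\varepsilon\in(0,1]$ and $m\ge2$ there is a positive integer $Q\le136n^2/\varepsilon^2$ with the following property. Suppose $m\ge Q$ and $T>0$, and put*

$$M=\lfloor m/Q\rfloor,\qquad B=T/M\le 2QT/m,\qquad\tau=B/Q.$$

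*For any task orders, there is an allocation that trains during $M$ consecutive rounds of $Q$ passes, skips the remaining passes, and satisfies:*

*(a) every visit in a round lasts between $(1-\varepsilon)\tau/N$ and $(1+\varepsilon)\tau/N$;*

*(b) every task receives total time $B/N$ in every round;*

*(c) the imbalance $A_r$ of the first $r$ rounds satisfies $\|A_r\|_\square\le2nB^2$ for all $r\le M$.*

*The times in a round depend on neither the losses nor the orders in that or later rounds. If all passes use the same order, the allocation can be taken to be the closed form (5).*

**Proof idea.** Perturb the times of successive passes by patterns $\varphi,\psi,-\varphi,-\psi$, holding each pattern for $P$ passes. No task's total time changes. However, the loop creates an imbalance of order $P^2$ in a direction we choose, while the orders within these passes create one of order only $P$. The imbalance within a pass is, up to a negligible part, a mixture of such directions with total weight $O(\log m)$. A polylogarithmic $P$ therefore suffices to cancel it. The proof is in Appendix A.1.

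## 3 Training-Time Allocation in Linear Regression

Let $L_i(w)=\frac12\|X_iw-y_i\|^2$ and $H_i=X_i^\top X_i$. For $\sigma\in[0,1]$, the class $\mathcal C_\sigma$ contains the instances, in any dimension, for which some minimizer $w^\star$ of $R$ satisfies

$$\|H_i\|\le1,\qquad\|w_0-w^\star\|\le1,\qquad\|\nabla L_i(w^\star)\|\le\sigma\quad\text{for all }i.$$

The parameter $\sigma$ measures the conflict between tasks. They share a solution when $\sigma=0$.

### 3.1 The loss at a given total time

**Theorem 1 (Loss as a function of total training time).**

*(i) Let $m\ge Q$ and $0<T\le m/(32nQ)$. For any orders and any instance in $\mathcal C_\sigma$, a ripple allocation gives*

$$R(\hat w)-R_*\le\frac4T+Cn^4Q^4\sigma^2\Big(\frac Tm\Big)^4.$$

*For $0<T\le m/(16n)$, the constant allocation $T/(mN)$ gives excess loss at most $4/T+Cn^2\sigma^2(T/m)^2$.*

*(ii) For every $m\ge1$ and $W\in[1,m]$, there is a gradual instance in $\mathcal C_\sigma$, of dimension at most six, on which every allocation satisfies*

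$$R(\hat w)-R_*\ge\begin{cases}c/W&\text{if }T\le W,\\ c\sigma^2(W/m)^4&\text{if }T\ge W,\\ c\sigma^2(W/m)^2&\text{if }T\ge W,\ N\ge10,\text{ and the allocation is equal-time.}\end{cases}$$

*(iii) There is a gradual instance in $\mathcal C_0$ on which every allocation has excess loss at least $c/m$.*

**Proof sketch.** One round acts as a gradient step of size $B$ on $R$, plus a second-order term that is linear in the round's imbalance. These terms telescope, and Proposition 1(c) bounds their sum. The remaining error is $\tilde O(\sigma B^3)$ per round, which yields excess loss $\tilde O(\sigma^2B^4)$.

For the lower bound, let $v(t)=(\cos2\pi t,\sin2\pi t)$ and consider the rotating tasks

$$\mathcal L_t(p,y)=\frac a2p^2+\frac b2\|y\|^2-(\sigma+\delta p)\langle v(t),y\rangle,\qquad(p,y)\in\mathbb R\times\mathbb R^2.\tag{1}$$

The average loss is minimized at the origin. On every task, gradient flow satisfies the same identity:

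$$\dot V=-2ap(\sigma+\delta p)+2b\delta\|y\|^2,\qquad V:=2\sigma p+\delta p^2-\delta\|y\|^2.\tag{2}$$

The force on $y$ turns only $m$ times, so $y$ must make excursions of order $\sigma T/m$. These excursions enter (2) through their squares, which no choice of times can cancel. They push $p$ away from its optimum. Appendices A.2 and A.3 give the full argument.

### 3.2 Minimax loss and optimal per-task time

For an allocation $s$ in the forward order, let $\mathcal E_\sigma(s)$ be the supremum of its excess loss over $\mathcal C_\sigma$.

**Theorem 2 (Optimal allocation).**

*(i) Over all allocations,*

$$\inf_s\mathcal E_\sigma(s)=\tilde\Theta\big(m^{-1}+\sigma^{2/5}m^{-4/5}\big).$$

*Ripple allocations attain this rate for every fixed $\varepsilon$.*

*(ii) Over equal-time allocations, with $N\ge10$, the infimum is $\tilde\Theta(m^{-1}+\sigma^{2/3}m^{-2/3})$.*

*(iii) Fix $\sigma>0$ and let $m\to\infty$, with $N$ arbitrary. All allocations that attain the rate in (i) have mean time per visit*

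$$\frac{T}{mN}=\tilde\Theta\big(N^{-1}m^{-1/5}\big).$$

*Proof.* Put $W=\min\{m,(m^4/\sigma^2)^{1/5}\}$, so that $1/W$ has the order claimed in (i). Theorem 1(i) with $T=W/(32nQ)$ gives the upper bound. If $m<Q$, not training already gives loss at most $Q/m$. The lower bound follows from Theorem 1(ii) when $\sigma^2\ge1/m$, and from Theorem 1(iii) otherwise. Part (ii) follows in the same way with $W=\min\{m,(m^2/\sigma^2)^{1/3}\}$ and $T=W/(16n)$.

For (iii), apply Theorem 1(ii) with $W$ the point of $[1,m]$ nearest to $T$. If $T\notin[1,m]$, then $\mathcal E_\sigma\ge c\sigma^2$. Otherwise $\mathcal E_\sigma\ge c\max\{1/T,\sigma^2(T/m)^4\}$. Hence $T=\tilde\Theta(m^{4/5})$. ∎

Thus the $1/N$ scaling holds for prediction loss in the minimax sense. Equal times are optimal up to logarithms when the tasks share a solution. When the tasks conflict, equal times lose a power of $m$.

## 4 Scope of the Allocation Law

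We now allow nonlinear models, finite learning rates and gradient noise. We then show that the regularity assumed of the Hessians cannot simply be dropped.

### 4.1 Nonlinear models and stochastic gradient steps

Assume that for some $\beta\ge1$ we have $R(w_0)-R_*\le\beta$ and, for all $i,w,w'$,

$$\|\nabla^2L_i(w)\|\le\beta,\qquad\|\nabla^2L_i(w)-\nabla^2L_i(w')\|\le\beta\|w-w'\|,\qquad\|\nabla L_i(w)\|\le\beta(1+\|\nabla R(w)\|).\tag{3}$$

Convexity is not required. For example, (3) holds for a two-layer tanh network with a fixed output layer, bounded inputs and cross-entropy loss. It also holds for quadratics whose average is strongly convex.

A visit of length $s$ now consists of $k\ge1$ gradient steps with learning rate $s/k$. The step budget is $K=mNk$. Each gradient carries noise with conditional mean zero and conditional second moment at most $\nu^2$. The orders are arbitrary but fixed independently of the noise.

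**Theorem 3 (Optimal rate for nonlinear models).** *In (i) and (ii), assume (3) and use a ripple allocation with a suitable $T$. The constants and the threshold $m_0$ depend only on $\beta$, $\varepsilon$ and, in (i), $\mu$.*

*(i) If $\|\nabla R\|^2\ge2\mu(R-R_*)$ everywhere, with $\mu>0$, then for $m\ge m_0$,*

$$\mathbb E R(\hat w)-R_*=\tilde O\Big(\frac1{m^4}+\frac1{K^2}+\frac{\nu^2}K\Big).$$

*(ii) Without this condition, for $m\ge m_0$, the model $\tilde w$ at the start of a uniformly random round satisfies*

$$\mathbb E\|\nabla R(\tilde w)\|^2=\tilde O\Big(\frac1{m^{4/5}}+\frac1{K^{2/3}}+\frac\nu{\sqrt K}\Big).$$

*(iii) There is a gradual linear regression instance in $\mathbb R^4$, with $\|H_i\|=1$, $\beta=64$, $\mu=1/64$ and Gaussian gradient noise, on which every predetermined schedule of at most $K$ steps with learning rates in $[0,2]$ satisfies*

$$\mathbb ER(\hat w)-R_*\ge c\Big(\frac1{m^4}+\frac1{K^2}+\min\Big\{1,\frac{\nu^2}K\Big\}\Big).$$

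*The steps may be distributed over the visits in any way.*

The three terms in (i) come from the motion of the tasks, the finite learning rate and the noise. Part (iii) shows that each is necessary throughout the stable range of learning rates. In contrast, Theorem 1(ii) with $W=1$ shows that equal-time gradient flow cannot beat $m^{-2}$, even on a well-conditioned instance. Taking $k=1$ and $\nu=0$ in (i) gives the rate $\tilde O(m^{-4}+(Nm)^{-2})$ for the incremental gradient method.

**Proof idea.** The coefficients of the second-order term now move with the model, so this term no longer telescopes exactly. We subtract the accumulated imbalance, evaluated at the current model, from the iterate. The corrected iterate follows gradient descent on $R$ with a small bias. Appendices A.4 and A.5 contain the proofs.

### 4.2 A counterexample with discontinuous curvature

**Proposition 2.** *There is a gradual instance in $\mathbb R^5$, with $\frac12$-strongly convex losses and $1$-Lipschitz gradients, on which gradient flow has excess loss at least $c/m^2$ under every allocation.*

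The losses are piecewise quadratic and satisfy the gradient bound in (3). At a kink, the excursions of the model accumulate through their absolute values, which are larger than the squares in (2). See Appendix A.5.

## 5 Discussion

Sequential training pays two separate costs. The first is a bias from the order of the tasks. It dominates under equal times, and the learner can cancel it without controlling the order. The second comes from the distance the model must travel between opposing tasks, and no allocation removes it. Sampling the transition more densely does not reduce this second cost, since the lower bounds hold for every $N$.

These results concern rates. A round contains on the order of $\log^2m/\varepsilon^2$ passes, so the proved gain requires large $m$, and we make no empirical claim. For changing orders, our rule maximizes a bilinear form over sign vectors, and we do not claim that it is computationally efficient. The lower bounds concern the final iterate of plain gradient training, without stored gradients or extra copies of the model. It remains open whether the logarithms can be removed and whether Theorem 3(ii) is optimal.

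## A Proofs and Technical Details

**Origin of the tools.** Closed loops that generate commutators are classical in control theory (Sussmann and Liu, 1991). The logarithmic cost of factoring a triangular matrix goes back to Kwapień and Pełczyński (1970). Our bound on the greedy rule adapts the suffix argument of Shamir and Zhang (2013), with a logarithmic margin as in Cai and Diakonikolas (2024). Correcting the iterate is the perturbed-state method of stochastic approximation (Kushner and Yin, 2003).

Identity (2) is a quadratic obstruction in the spirit of Beauchard and Marbach (2018) and of the order barrier for positive splitting (Sheng, 1989; Suzuki, 1991). Rotating hard instances appear in Kim et al. (2025) and Xu and Harish (2026), and kinked quadratics in Cha et al. (2023). Theorem 1(iii) extends the oscillating lines of Evron et al. (2022) to arbitrary training times.

The one external theorem we need is Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979). For a real matrix $A$ and Euclidean vectors $f_i,g_i$ of norm at most one, it gives $\sum A(i,i')\langle f_i,g_{i'}\rangle\le2\|A\|_\square$. Testing against unit vectors and using Proposition 1(c), we obtain, for any matrices $J_i$ and vectors $g_i$,

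$$\Big\|\frac12\sum_{i,i'}A_r(i,i')J_ig_{i'}\Big\|\le2nB^2\max_i\|J_i\|\max_i\|g_i\|.\tag{G}$$

### A.1 Construction of ripple allocations

We prove Proposition 1. Measure times in units of $\tau/N$, and write $(x\wedge y)(i,i')=x(i)y(i')-y(i)x(i')$. Let pass $j$ use times $x_j\in\mathbb R^N$ and place task $i$ at position $\pi_j(i)\in\{0,\dots,N-1\}$. With $S_j(i,i')=\operatorname{sgn}(\pi_j(i)-\pi_j(i'))$, the imbalance is

$$\sum_jx_j(i)x_j(i')S_j(i,i')+\sum_{j>j'}(x_j\wedge x_{j'})(i,i').$$

If two consecutive stretches each give all tasks equal total time, their imbalances add, because $\mathbf1\wedge\mathbf1=0$.

**Blocks.** For $\varphi,\psi\in[-\varepsilon,\varepsilon]^N$, a *block* consists of $8P$ passes in which $x_j-\mathbf1$ runs through

$$\varphi,\ \psi,\ -\varphi,\ -\psi,\qquad-\varphi,\ -\psi,\ \varphi,\ \psi,$$

each value being held for $P$ passes. Each half gives all tasks equal total time. In the sum over $j>j'$, the terms linear in $(\varphi,\psi)$ cancel between the two halves. The quadratic terms give $2P^2\,\psi\wedge\varphi$ in each half. The block therefore has imbalance

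$$\sum_jx_j(i)x_j(i')S_j(i,i')+4P^2(\psi\wedge\varphi)(i,i').\tag{4}$$

Our rounds consist of blocks, so (a) and (b) hold.

**Binary levels.** For a pass with positions $\pi$, let $\rho_\ell(i)$ be $+1$ or $-1$ according to whether the $\ell$-th binary digit of $\pi(i)/2^{\lceil\log_2N\rceil}$ is $1$ or $0$. For $i\ne i'$, let $q(i,i')$ be the first level at which their digits differ. For each $i$ and $\ell$, at most $2N2^{-\ell}$ indices $i'$ have $q=\ell$, and at most $2N2^{-\ell}$ have $q>\ell$.

**A closed form for a fixed order.** Set $P=\lceil2n/\varepsilon^2\rceil$ and $Q=8Pn$. Write the round number $r\ge0$ in binary as $\sum_{l\ge1}b_l(r)2^{l-1}$. Round $r$ has $n$ blocks, and block $\ell$ uses

$$\psi=\alpha_\ell\chi_{r,\ell},\qquad\varphi=\alpha_\ell\chi_{r,\ell}\,\rho_\ell,\qquad\chi_{r,\ell}=\prod_{l<\ell}\rho_l^{\,b_l(r)},\qquad\alpha_\ell^2=\frac nP\Big(1+\frac1P\Big)^{\ell-1}.\tag{5}$$

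Here $\alpha_\ell^2\le\frac12\varepsilon^2\exp(\frac12)\le\varepsilon^2$. Fix $i\neq i'$, and abbreviate $S=S_j(i,i')$ and $q=q(i,i')$. Note that $\rho_q(i)=S$. By (4), block $\ell$ contributes

$$8PS+\alpha_\ell^2\,\chi_{r,\ell}(i)\chi_{r,\ell}(i')\cdot\begin{cases}8PS&\text{if }\rho_\ell(i)=\rho_\ell(i'),\\-8P^2\rho_\ell(i)&\text{otherwise.}\end{cases}$$

Suppose $q\le n$. For $\ell\le q$ we have $\chi_{r,\ell}(i)\chi_{r,\ell}(i')=1$. In each round, the first terms of all blocks and the second terms of the blocks $\ell\le q$ therefore sum to

$$8PS\Big(n+\sum_{\ell<q}\alpha_\ell^2-P\alpha_q^2\Big)=0.$$

For $\ell>q$, split the values of $r$ into consecutive runs of length $2^q$. The sign $\chi_{r,\ell}(i)\chi_{r,\ell}(i')$ is constant on the first half of a run and opposite on the second half. Its partial sums are thus at most $2^{q-1}$ in absolute value. Hence the accumulated entry never exceeds $4P^2n2^q$ in absolute value.

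If $q>n$, each round contributes at most $2Q$, so the entry is at most $2m\le2^{n+1}$ in absolute value. The absolute entries of each row therefore sum to at most $N(8P^2n^2+4)\le NQ^2$. Restoring units gives $\|A_r\|_\square\le B^2$.

**A greedy rule for arbitrary orders.** Set $P=\lceil16n^2/\varepsilon^2\rceil$ and $Q=8P$, so that a round is one block. Give matrices the inner product $\langle Z,Z'\rangle=N^{-2}\sum Z(i,i')Z'(i,i')$ and its norm. Let $\mathcal K$ be the convex hull of all $\psi\wedge\varphi$ with $\varphi,\psi\in[-1,1]^N$. This set is symmetric, and its elements have norm at most $2$. For antisymmetric $Z$,

$$h(Z):=\max_{Y\in\mathcal K}\langle Z,Y\rangle=2N^{-2}\|Z\|_\square.$$

The part of $S_j$ supported on $q=\ell$ equals the average of $\frac12(\chi\rho_\ell)\wedge\chi$ over all products $\chi$ of subsets of $\rho_1,\dots,\rho_{\ell-1}$. Indeed, the average of $\chi(i)\chi(i')$ is $1$ if the first $\ell-1$ digits agree and $0$ otherwise. Since $0\le x_j\le2$, the part of $x_j(i)x_j(i')S_j(i,i')$ supported on $q\le n$ lies in $2n\mathcal K$. The parts supported on $q>n$, taken over all passes, have absolute entries summing to at most $8N^2m2^{-n}\le8N^2$.

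Let $4P^2\varepsilon^2Z_r$ be the imbalance after $r$ rounds with these last parts omitted. Choose sign vectors $\varphi_r,\psi_r$ for which $Y_r=\psi_r\wedge\varphi_r$ attains $h(Z_r)$. Run the next block with $(\varphi,\psi)=(\varepsilon\varphi_r,-\varepsilon\psi_r)$. By (4), whatever the orders in that block,

$$Z_{r+1}=Z_r-Y_r+E_r,\qquad E_r\in\frac{8P\cdot2n}{4P^2\varepsilon^2}\,\mathcal K\subseteq\theta\mathcal K,\qquad\theta:=\frac1{4n}.$$

Extend this recursion to $r=M$ with $E_M=0$, and write $h_r=h(Z_r)$. For $l\le r$,

$$\|Z_{r+1}-Z_l\|^2\le\|Z_r-Z_l\|^2-2(1-\theta)h_r+2(1+\theta)h_l+7.$$

Fix $J\le M$, and let $\bar h_l$ be the mean of $h_l,\dots,h_J$. Summing over $r=l,\dots,J$ gives $h_l\ge(1-2\theta)\bar h_l-4$. Since $h_0=0$, we get $\bar h_0\le8$. For $l<J$, the identity $(J-l)\bar h_{l+1}=(J-l+1)\bar h_l-h_l$ then gives

$$\bar h_{l+1}\le\Big(1+\frac{2\theta}{J-l}\Big)\bar h_l+\frac4{J-l}.$$

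Using $\sum_{l=1}^m1/l\le2n$, we conclude that $h_J=\bar h_J\le\exp(4\theta n)(8+8n)\le44n$. Restoring the omitted parts and the units gives $\|A_J\|_\square\le\tau^2(88P^2n+8)\le2nB^2$. ∎

### A.2 The upper bound for linear regression

We prove Theorem 1(i). The assumption on $T$ gives $16nB\le1$. Put $\bar H=\frac1N\sum_iH_i$, $\xi_i=\nabla L_i(w^\star)$ and $|x|=\|\bar H^{1/2}x\|$. Then $\sum_i\xi_i=0$ and $R(w)-R_*=\frac12|w-w^\star|^2$. Let $e_r$ be the error $w-w^\star$ after $r$ rounds, and define

$$\Gamma_r=\frac12\sum_{i,i'}A_r(i,i')H_i\xi_{i'},\qquad z_r=e_r-\Gamma_r.$$

By (G), $\|\Gamma_r\|\le2n\sigma B^2$.

**One round.** Let $u\in[0,B]$ be the training time within the round, and let $H(u),\xi(u)$ belong to the active task. Then $\dot e=-He-\xi$. The function $X(u)=\int_0^u\xi$ satisfies $\|X\|\le\sigma B$ and $X(B)=0$. Writing $1_{u'<u}=\frac12(1+\operatorname{sgn}(u-u'))$ shows that $\int_0^BHX=\Gamma_{r+1}-\Gamma_r$. Since $H^2\preceq H$, Cauchy–Schwarz gives

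$$\int_0^B\|H(u)x\|\,du\le B|x|\qquad\text{for every }x.\tag{6}$$

Set $f(u)=e(u)+X(u)-z_r$. Then $f(0)=\Gamma_r$ and $\dot f=-H(z_r+f-X)$. Hence

$$\sup\|f\|\le\|\Gamma_r\|+B|z_r|+B\sup\|f\|+\sigma B^2,$$

so $\sup\|f\|\le\kappa+2B|z_r|$ with $\kappa=6n\sigma B^2$. Integrating $\dot e$ gives

$$z_{r+1}=(I-B\bar H)z_r-\int_0^BHf.$$

By (6), $\langle x,\int Hf\rangle\le B|x|\sup\|f\|$ for every $x$. Therefore $\int Hf=\bar H^{1/2}g_r$ for a vector with $\|g_r\|\le B(\kappa+2B|z_r|)$.

**All rounds.** The inequality $x(1-x)^l\le1/(l+1)$ on $[0,1]$ bounds both $\|\bar H(I-B\bar H)^l\|$ and $\|\bar H^{1/2}(I-B\bar H)^l\|^2$ by $1/(B(l+1))$. Unrolling the recursion yields

$$|z_r|\le\frac1{\sqrt{B(r+1)}}+\sum_{l<r}\frac{\kappa+2B|z_l|}{r-l}.$$

We have $\sum_{l<r}1/(r-l)\le2n$ and

$$\sum_{l<r}\frac{\sqrt{r+1}}{\sqrt{l+1}\,(r-l)}\le\sum_{l<r}\Big(\frac1{l+1}+\frac1{r-l}\Big)\le4n.$$

Since $16nB\le1$, induction gives $|z_r|\le2(B(r+1))^{-1/2}+4n\kappa$. Thus $|e_M|\le2T^{-1/2}+26n^2\sigma B^2$, and $B\le2QT/m$ proves the first claim.

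For the constant allocation, treat each pass as a round, with $B=T/m$ and $z_r=e_r$. The recursion holds with $f-X$ in place of $f$, and with $\kappa=2\sigma B$. The same induction proves the second claim. ∎

### A.3 Lower bounds for linear regression

In the forward order, let $v$ denote $v(i/N)$ for the active task $i$, viewed as a function of training time.

**Lemma 1 (Forced excursions).** *Let $I$ be an interval of training time of length $W$ that meets at most $m'$ passes, with $W\le m'$. Suppose $\dot y=\zeta v+f$ on $I$, where $\zeta\ge\zeta_0>0$. Then*

$$\int_I(\|y\|+\|f\|)\ge\frac{\zeta_0W^2}{288m'},\qquad\int_I(\|y\|^2+\|f\|^2)\ge\frac{c\zeta_0^2W^3}{m'^2}.$$

*Proof.* Cut $I$ into $12m'$ pieces of length $h=W/(12m')\le1$. The vector $v$ turns by at most $2\pi m'$ in total, so on at least $6m'$ pieces it turns by at most $\pi/3$. On such a piece, identified with $[0,h]$, some fixed unit vector $v_0$ satisfies $\langle v,v_0\rangle\ge\frac12$. Integrate the equation against $u(h-u)v_0$, and integrate by parts:

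$$\frac{\zeta_0h^3}{12}\le-\int_0^h(h-2u)\langle y,v_0\rangle\,du-\int_0^hu(h-u)\langle f,v_0\rangle\,du\le h\int_0^h(\|y\|+\|f\|).$$

Summing over these pieces gives the first bound. Cauchy–Schwarz gives the second. ∎

**Theorem 1(ii), all allocations.** Use (1) with $a=1/(4W)$, $b=1/2$ and $\delta=\sqrt a/2$, starting from $(p,y)=0$. Add a coordinate $x$ with loss $ax^2/2$ and initial value $1$. Each Hessian is positive definite with norm at most one, so each task is a regression loss up to an additive constant. Since $\sum_iv(i/N)=0$, we have $w^\star=0$, and the excess loss is at least $a(p^2+x^2)/2$.

If $T\le W$, then $x(T)\ge\exp(-1/4)$, which proves the first bound. Now let $T\ge W$ and $\sigma>0$. With $\zeta=\sigma+\delta p$, the flow is

$$\dot p=-ap+\delta\langle v,y\rangle,\qquad\dot y=\zeta v-by.$$

Substitution into $\dot V=2\zeta\dot p-2\delta\langle y,\dot y\rangle$ gives (2). Moreover, $p(\sigma+\zeta)=V+\delta\|y\|^2$. As long as $\zeta\ge0$, we can therefore write

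$$\dot V=-2a\vartheta V+2(b-a\vartheta)\delta\|y\|^2,\qquad\vartheta=\frac\zeta{\sigma+\zeta}\in[0,1].$$

Since $V(0)=0$ and $b-a\ge1/4$, this gives $V\ge0$. It follows that $p\ge0$ and $\zeta\ge\sigma$. By continuity, these inequalities hold for all time. Integrating, and using $aW=1/4$,

$$2\sigma p(T)+\delta p(T)^2\ge V(T)\ge c\delta\int_{T-W}^T\|y\|^2.$$

One of the two terms on the left is at least half of the right side. Since $a$ and $\delta^2$ are of order $1/W$, for any $\varrho\in(0,1]$ we obtain

$$\int_{T-W}^T\|y\|^2\ge\sigma^2W\varrho\quad\Longrightarrow\quad a\,p(T)^2\ge c\sigma^2\varrho^2.\tag{7}$$

Lemma 1 with $f=-by$ gives the premise with $\varrho=c(W/m)^2$. This proves the second bound.

**Theorem 1(ii), equal-time allocations.** Let $\omega:\mathbb R\to[0,1]$ be smooth, supported in $(0.2,0.4)$, and equal to one on $[0.25,0.35]$. For $t\in[0,1]$, put $\lambda(t)=\omega(t)-\omega(1-t)$ and $\gamma(t)=\omega(t-0.6)$. Add two scalar coordinates, starting at zero, with loss

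$$\frac a2\tilde p^2+\frac b2\tilde y^2+\delta\gamma(t)\tilde p\tilde y-\sigma\lambda(t)\tilde y.$$

This block is again positive definite with norm at most one. By symmetry $\sum_i\lambda(i/N)=0$, so $w^\star$ is still zero. The new coordinates contribute at least $a\tilde p^2/4$ to the excess loss. Replacing $\sigma$ by $\sigma/2$ throughout keeps the instance in $\mathcal C_\sigma$ and changes only constants.

Let $X(u)$ be the integral of $\lambda$ up to training time $u$. Under an equal-time allocation, $X\ge0$, and $X=0$ whenever $\gamma\ne0$. Hence $Y=\sigma X-\tilde y$ satisfies

$$\dot Y=-bY+b\sigma X+\delta\gamma\tilde p,\qquad\dot{\tilde p}=-a\tilde p+\delta\gamma Y.$$

The forcing and the coupling coefficients are nonnegative, so $Y,\tilde p\ge0$. For $N\ge10$, each closed interval of length $0.1$ in $(0,1)$ contains at least $N/20$ grid points. A pass of duration $\tau_j$ therefore has $\int X\ge(\tau_j/20)^2$ and $\int\gamma\ge\tau_j/20$.

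Cut the last $\lfloor W\rfloor$ units of training time into unit segments. Call a segment *fine* if no pass occupies more than $1/8$ of it. There are at least $W/4$ segments of one of the two kinds.

Suppose at least $W/4$ segments are not fine. Lemma 1 with $m'=1$ gives $\int\|y\|^2\ge c\sigma^2$ on each of them. Then (7) gives excess loss at least $c\sigma^2$.

Suppose instead that at least $W/4$ segments are fine. Each half of a fine segment contains complete passes of total duration at least $1/4$. If the first half contains $l$ complete passes of positive duration, they satisfy $\sum\tau_j^2\ge1/(16l)$. Thus $Y\ge c\sigma/l$ throughout the second half, and the segment contributes at least $c\delta\sigma/l$ to $\tilde p(T)$. The numbers $l$ sum to at most $m$, so their reciprocals sum to at least $W^2/(16m)$. Hence $\tilde p(T)\ge c\delta\sigma W^2/m$, and $a\tilde p(T)^2\ge c\sigma^2(W/m)^2$. ∎

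**Theorem 1(iii).** In the plane, let $\mathcal L_t$ be half the squared distance to the line through the origin at angle $\theta(t)=\theta_0\cos2\pi t$, where $\theta_0=1/(4\sqrt m)$. Start at $(1,0)$. In polar coordinates $(\varrho,\phi)$, the flow is

$$\dot\phi=-\sin(\phi-\theta)\cos(\phi-\theta),\qquad\frac{d}{du}\log\varrho=-\sin^2(\phi-\theta).$$

Thus $|\phi|\le\theta_0$, and $\log\varrho$ decreases at rate at most $4\theta_0|\dot\phi|$. Training reduces $|\phi-\theta|$ by exactly the distance that $\phi$ moves. The total variation of $\phi$ is therefore at most $\theta_0$ plus that of $\theta$, which is at most $5\theta_0m$ altogether. It follows that $\varrho\ge\exp(-20\theta_0^2m)\ge c$. The values $\theta(i/N)$ have variance at least $\theta_0^2/2$, so the final average loss is at least $c\theta_0^2$. ∎

### A.4 The upper bounds for nonlinear models

We prove Theorem 3(i) and (ii). Assume that $nB$ is below a small constant depending on $\beta$. The choices of $T$ below ensure this for $m\ge m_0$. Let $\eta$ be the largest learning rate, so that $\eta\le\min\{B,4T/K\}$. Let $w_r$ be the model after $r$ rounds, and define

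$$\Gamma_r(w)=\frac12\sum_{i,i'}A_r(i,i')\nabla^2L_i(w)\nabla L_{i'}(w),\qquad z_r=w_r-\Gamma_r(w_r),\qquad\Delta=n^2B^4+\eta^2+\nu^2\eta.$$

Condition on the first $r$ rounds, and write $w=w_r$ and $G=\|\nabla R(w)\|$. Let $\|\cdot\|_2$ be the conditional root mean square. By (3) and (G), for all $l\le M$ and all $w'$,

$$\|\Gamma_l(w)\|\le CnB^2(1+G),\qquad\|\Gamma_l(w')-\Gamma_l(w)\|\le CnB^2(G+\|w'-w\|).\tag{8}$$

For the second bound, change the Hessian factor first and the gradient factor second. Inequality (G) bounds the two changes by $CnB^2(1+G)\min\{1,\|w'-w\|\}$ and $CnB^2\|w'-w\|$.

**A round without noise.** Let step $a$ of the round have learning rate $\eta_a$ and start from $w^a$. Let $g_a,H_a$ be the gradient and Hessian of its task at $w$. Gronwall's inequality gives $\|w^a-w\|\le CB(1+G)$, and hence

$$w^a-w=-\sum_{a'<a}\eta_{a'}g_{a'}+O(B^2(1+G)).$$

The gradient at $w^a$ differs from $g_a+H_a(w^a-w)$ by at most $C\min\{\|w^a-w\|^2,\|w^a-w\|\}$. This is $O(B^2)$ if $G\le1$ and $O(BG)$ otherwise. By Proposition 1(b), the round ends at

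$$w-B\nabla R(w)+\sum_{a>a'}\eta_a\eta_{a'}H_ag_{a'}+O(B^3+B^2G).$$

The double sum equals

$$\Gamma_{r+1}(w)-\Gamma_r(w)+\frac{B^2}2\nabla^2R(w)\nabla R(w)-\frac12\sum_a\eta_a^2H_ag_a,$$

and its last two terms are $O(B^2G+B\eta)$.

**Adding noise.** Let $U$ be minus the sum of the round's gradient noises, weighted by their learning rates. It has conditional mean zero, and each of its partial sums has $\|\cdot\|_2\le\nu\sqrt{\eta B}$. By Gronwall's inequality, the noisy and noiseless iterates differ by at most $C\nu\sqrt{\eta B}$ in $\|\cdot\|_2$. Their endpoints therefore differ by $U$ plus a term of size at most $CB\nu\sqrt{\eta B}$.

Now apply (8) to $\Gamma_{r+1}(w_{r+1})-\Gamma_{r+1}(w)$, using $\|w_{r+1}-w\|_2\le CB(1+G)+C\nu\sqrt{\eta B}$. We obtain

$$z_{r+1}=z_r-B\nabla R(w)+U+BF,\qquad\|F\|_2\le C(nBG+\sqrt\Delta).$$

**Descent.** Put $\tilde G=\|\nabla R(z_r)\|$. By (8), $\|\nabla R(w)-\nabla R(z_r)\|\le CnB^2(1+G)$. Since $nB$ is small,

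$$G\le2\tilde G+C\sqrt\Delta.\tag{9}$$

It follows that $z_{r+1}=z_r-B\nabla R(z_r)+U+B\tilde F$ with $\|\tilde F\|_2\le\tilde G/4+C\sqrt\Delta$. Smoothness of $R$ and $\mathbb EU=0$ give

$$\begin{aligned}\mathbb ER(z_{r+1})&\le R(z_r)-B\tilde G^2+B\tilde G\|\tilde F\|_2+C\big(B^2\tilde G^2+B^2\|\tilde F\|_2^2+\nu^2\eta B\big)\\&\le R(z_r)-\frac B2\|\nabla R(z_r)\|^2+CB\Delta.\end{aligned}\tag{10}$$

For (i), take $T=4\ln m/\mu$. Then $nB\to0$ and $\mu B\to0$ as $m\to\infty$, and $\Delta=\tilde O(m^{-4}+K^{-2}+\nu^2/K)$. Iterating (10) from $z_0=w_0$ gives

$$\mathbb ER(z_M)-R_*\le\beta\exp(-\mu T)+C\Delta/\mu.$$

We also have $R(w_M)-R_*\le\|\nabla R(w_M)\|^2/(2\mu)$ and $\|\nabla R(z_M)\|^2\le2\beta(R(z_M)-R_*)$. Inequality (9) at $r=M$ therefore transfers the bound to $\hat w=w_M$.

For (ii), take $T=\min\{(m/(nQ))^{4/5},\,K^{2/3},\,\sqrt K/\nu\}$. Then $nB\le2(nQ/m)^{1/5}\to0$ and $\Delta\le C/T$. Summing (10) and using (9),

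$$\frac1M\sum_{r<M}\mathbb E\|\nabla R(w_r)\|^2\le\frac CT+C\Delta\le\frac{C'}T.\qquad∎$$

### A.5 Lower bounds for gradient steps and discontinuous curvature

**Theorem 3(iii).** Use (1) with $\sigma=1$, $a=1/16$ and $b=\delta=1/64$, starting from $(p,y)=0$. This block has a positive definite Hessian of norm at most $5/64$. Add a coordinate $x$ with loss $x^2/2$ and initial value $1$. Only the gradient of $x$ receives noise, which is independent $\mathcal N(0,\nu^2)$ at each step. The stated values of $\beta$ and $\mu$ follow from $\nabla^2R\succeq I/64$.

Let $\eta_l$ be the learning rates, with sum $T$, and put $g=\prod_l(1-\eta_l)$. The final value of $x$ has mean $g$. The noises enter it with weights $\eta_l\prod_{l'>l}(1-\eta_{l'})$, which sum to $1-g$. Thus

$$\mathbb Ex^2\ge g^2+\frac{\nu^2(1-g)^2}K\ge\frac12\min\Big\{1,\frac{\nu^2}K\Big\}.$$

If $T<1/2$, then $g\ge1/2$ and the whole claim follows. Assume $T\ge1/2$.

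Put $D^2=p^2+\|y\|^2$. A step with learning rate $\eta$ moves $(p,y)$ by $\eta(f_0,v+f)$, where $f_0^2+\|f\|^2\le(5D/64)^2$. Since $V$ is quadratic, (2) gives the exact update

$$V_+=(1-a\eta)V-\eta\delta\big(ap^2+(a-2b)\|y\|^2\big)+\eta^2\delta\big(f_0^2-\|v+f\|^2\big).$$

Using $\|v+f\|^2\ge\frac12-\|f\|^2$ and $\eta\le2$, we obtain

$$V_+\le\Big(1-\frac\eta{16}\Big)V-\delta\Big(\frac{\eta D^2}{64}+\frac{\eta^2}2\Big).$$

Let $\Sigma$ be the sum of $\eta D^2+\eta^2$ over the steps that overlap the last half unit of training time. The learning rates after any such step sum to at most $1/2$, so the final value satisfies $-V\ge c\Sigma$.

The learning rates of the steps in $\Sigma$ sum to at least $1/2$, which gives $\Sigma\ge1/(4K)$. Next, interpolate $y$ linearly within each step. The interpolant has derivative $v+f$, with $\|f\|\le D$, and has norm at most $3D+\eta$. Lemma 1 therefore gives $\Sigma\ge c/m^2$.

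At the final iterate we conclude that $2D+D^2\ge-V\ge c(m^{-2}+K^{-1})$. Hence $D\ge c(m^{-2}+K^{-1})$. The excess loss is at least $D^2/128+x^2/2$, which completes the proof. ∎

**Proposition 2.** Let $\phi(z)=(3z^2+z|z|)/8$. For $y,y'\in\mathbb R^2$ and $x\in\mathbb R$, set

$$\mathcal L_t=\sum_{l=1}^2\big(\phi(y_l)+\phi(y'_l)\big)-\langle v(t),y-y'\rangle+\frac{x^2}2,$$

and start from $y=y'=0$ and $x=1$. The excess loss is at least $\|w\|^2/4$, so the coordinate $x$ settles the case $T<1$.

Suppose $T\ge1$. The sum $S$ of the four coordinates of $y$ and $y'$ satisfies

$$\dot S=-\tfrac34S-\tfrac14(\|y\|_1+\|y'\|_1).$$

Also $\dot y=v+f$ with $\|f\|\le\|y\|$. Lemma 1 gives $-S(T)\ge c\int_{T-1}^T\|y\|\ge c/m$, so the excess loss is at least $c/m^2$. ∎

## B Related Work

Xu and Harish (2026) optimize a single training time for a fixed path in one pass. Our results are worst-case statements over paths and allow a separate time for every visit. For recurring tasks with a shared solution, Evron et al. (2022) and Swartworth et al. (2023) bound forgetting under exact fitting. Levinstein et al. (2025) and Karpel and Soudry (2026) optimize regularization or training budgets for randomly drawn tasks. Cai and Diakonikolas (2024) treat conflicting tasks in cyclic order, with step sizes that are constant within each pass.

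Analyses of incremental gradient methods in worst-case order give the rate $m^{-2}$ under strong convexity and $m^{-2/3}$ for convex loss or nonconvex stationarity (Gürbüzbalaban et al., 2019; Mishchenko et al., 2020; Liu and Zhou, 2024). These bounds do not need Lipschitz Hessians. The lower bounds of Safran and Shamir (2020) and Kim et al. (2025) assume a constant step size. The conjecture mentioned in the introduction appears in Safran and Shamir's remark on the applicability of their bounds.

The closest earlier improvements change the order of the tasks. Reversing every second pass cancels the order imbalance, as in the symmetric splitting of Strang (1968). Rajput et al. (2022) use reversal to obtain $\tilde O(m^{-3}+(Nm)^{-2})$ from an arbitrary initial order on strongly convex quadratics, and they leave variable step sizes open. Nguyen et al. (2026) study the same cancellation for smooth losses, and Lu et al. (2022) choose orders from observed gradients. Ripple allocations obtain the cancellation when the order is imposed by the environment, and they use no gradient information to do so.
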